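# Tails Matter: When One Steady State Identifies the Mean and Variance Causal Graphs of a Saturating Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean and variance causal graphs separate the causes that shift a variable from those that change its noise. Their identifiability theory concerns static, acyclic, unconfounded models, whereas the single-cell data that motivate them are snapshots of dynamics with feedback and hidden regulators. We study diffusions in which each variable relaxes linearly towards a bounded input and has its own Brownian noise, whose amplitude is a positive saturating function of the other observed variables.

Given the relative relaxation rates, we prove that the stationary density determines all variance functions unless two variables *resonate*. Resonance means that they are variance ancestors of each other, have equal rates, and have modulation depths summing to at least one. This threshold is sharp. The result needs no genericity of the mechanisms, allows arbitrary bounded hidden confounding of the means, and tolerates unknown selection probabilities bounded away from zero.

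The rates need not be known within the class of models whose variance edges all persist at saturation. Given the relative rates and no resonance, saturating mean functions are also determined if there is no hidden input, self-regulation or selection. All results are at the population level.

## 1 Introduction

To reduce the variability of a protein, one needs to know which regulators control its noise. Chikahara [6] formalized this need by introducing separate *mean* and *variance causal graphs*, and gave identifiability conditions for them in static structural equations.

The biological data behind that work arise differently. A cell is a dynamical system that is measured once. Accordingly, the semi-synthetic benchmark of [6] samples the steady state of a stochastic differential equation [8], with one parent set in the drift and another in the noise. A steady state, however, need not be a static model with the same graphs.

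**Example 1.1.** Let $u=\frac12\tanh$ and $0<\tau<4$. A regulator $X_1$ and a target $X_2$ follow
$$dX_1=-\tau X_1\,dt+\sqrt{2\tau}\,dW_1,\qquad dX_2=(m(X_1)-X_2)\,dt+\sqrt2\,v(X_1)\,dW_2,$$
where $m(x)=u-\tau(u''-xu')$ and $v^2=1-\tau u'^2$. If an experimenter holds $X_1$ at $x$, the target settles at variance $v(x)^2$. For $\tau$ near $4$, holding $X_1$ at zero removes almost all of the target's noise.

Yet for every $\tau$, the steady state is $X_2=u(X_1)+E$, with $X_1$ and $E$ independent standard Gaussians (Appendix C). A static model fits it exactly and has an empty variance graph.

This leads to our question: *Does one steady-state distribution determine the mean and variance graphs of the dynamics that produced it, even under feedback and hidden regulation?*

We answer it for diffusions with linear relaxation, bounded mean inputs, and independent noises whose amplitudes are saturating functions of the other observed variables. **We make three contributions.**

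- **Variance mechanisms under arbitrary bounded mean effects.** Given the relative rates, all variance functions are identified if no pair of variables is resonant (Theorem 3.5). In particular, this holds for *every* model with distinct rates and *every* model with an acyclic variance graph.
- **Unknown rates and mean mechanisms.** Without resonance, the rates are not needed if the variance edges of the true and competing models persist at saturation (Theorem 3.6). Given the relative rates, the mean functions of a non-resonant model are identified if they saturate and there is no hidden input, self-regulation or selection (Theorem 3.7).
- **A sharp threshold.** At and above the resonance threshold, there are models with equal rates and the same density but different variance graphs (Theorem 4.1).

## 2 Background to Mean and Variance Causal Graphs

The mean-variance heteroscedastic noise model (HNM) of [6] is
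$$X_j=m_j(X_{\mathrm{pa}^M(j)})+v_j(X_{\mathrm{pa}^V(j)})\,E_j,\qquad j=1,\dots,d. \tag{1}$$
The two families of parent sets define the mean graph $G^M$ and the variance graph $G^V$. The identifiability theorem of [6] assumes, among other conditions, independent Gaussian noises and a topological order shared by both graphs.

In that setting, $m_j$ and $v_j^2$ are conditional moments once the order is known. Example 1.1 shows that this fails at a steady state, even with two variables and a known order.

## 3 Towards Moment-Driven Causal Discovery at Steady State

### 3.1 Mean-Variance Diffusions

For $d\ge2$ and *rates* $\lambda_j>0$, consider
$$dX_j(t)=\lambda_j\big(M_j(t)-X_j(t)\big)\,dt+\sqrt{2\lambda_j}\;v_j(X(t))\,dW_j(t),\qquad j=1,\dots,d. \tag{2}$$
The variance graph $G^V$ has the edge $k\to j$ if $v_j$ depends on $x_k$.

A function on $\mathbb R^d$ is *saturating* if it is locally Lipschitz and extends to a continuous real function on the cube $Q=[-\infty,\infty]^d$. Sums and products of sigmoids of single variables are examples.

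The system is *closed* if each $M_j(t)=m_j(X(t))$ for a saturating $m_j$ that does not depend on $x_j$. Its mean graph $G^M$ then has the edge $k\to j$ if $m_j$ depends on $x_k$. Both graphs may contain cycles.

In a closed system, holding the other variables at $x$ makes $X_j$ settle at $\mathcal N(m_j(x),v_j(x)^2)$. Thus $m_j$ and $v_j$ have the same interventional meaning as in (1).

### 3.2 Identifiability Results

A *model* is a process (2) that satisfies three assumptions.

**Assumption 3.1 (Steady state).** *The law of $X(t)$ does not depend on $t$.*

**Assumption 3.2 (Bounded mean inputs).** *With respect to some filtration, $X$ is adapted, $W$ is a standard $d$-dimensional Brownian motion, and $M$ is progressively measurable and bounded by a constant.*

**Assumption 3.3 (Saturating variance functions).** *Each $v_j$ is saturating, is positive on $Q$, and does not depend on $x_j$.*

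Assumption 3.2 lets $M_j$ depend on hidden common causes, on $X_j$ itself, and on the whole past of the system.

Every model has a positive continuous density $p$ (Lemma B.1). Two models $\mathcal M$ and $\tilde{\mathcal M}$ are *tail-equivalent* if
$$\log\tilde p(x)-\log p(x)=o(|x|)\qquad\text{as }|x|\to\infty .$$
This holds if $p=\tilde p$. It also holds if the two models give the same observed law after selection, with unknown selection probabilities bounded away from zero.

**Definition 3.4 (Resonance).** The *modulation depth* of node $j$ is
$$\delta_j=1-\frac{\min_Q v_j^2}{\max_Q v_j^2}\in[0,1).$$
Distinct nodes $j,k$ form a *resonant pair* if all of the following hold:

- (R1) each is an ancestor of the other in $G^V$;
- (R2) $\lambda_j=\lambda_k$;
- (R3) $\delta_j+\delta_k\ge1$.

**Theorem 3.5 (Variance mechanisms).** *Let $\mathcal M$ have no resonant pair. If $\tilde{\mathcal M}$ is tail-equivalent to $\mathcal M$ and $\tilde\lambda$ is proportional to $\lambda$, then $\tilde v_j=v_j$ for all $j$. In particular, $\tilde G^V=G^V$.*

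Call a variance edge $k\to j$ *persistent* if $v_j$ takes different values at two corners of $Q$ that differ only in coordinate $k$. For instance, all edges into $j$ are persistent if $v_j^2$ is a sum or a product of strictly monotone sigmoids, one for each parent.

**Theorem 3.6 (Unknown rates).** *Let $\mathcal M$ have no resonant pair, and let $\tilde{\mathcal M}$ be tail-equivalent to it, with arbitrary rates.*

*(a) For all $j$, $\tilde v_j=v_j$ at every corner of $Q$.*

*(b) For every persistent edge $k\to j$, $\tilde\lambda_j/\tilde\lambda_k=\lambda_j/\lambda_k$.*

*(c) If all variance edges of both models are persistent, then $\tilde G^V=G^V$ and $\tilde v_j=v_j$ everywhere.*

**Theorem 3.7 (Mean mechanisms).** *Let $\mathcal M$ and $\tilde{\mathcal M}$ be closed models with $p=\tilde p$, and let $\mathcal M$ have no resonant pair. Suppose that $\tilde\lambda$ is proportional to $\lambda$, or that the persistent edges of $\mathcal M$ connect all nodes when directions are ignored. Then $\tilde m_j=m_j$ and $\tilde v_j=v_j$ for all $j$. Hence both graphs agree, and the dynamics agree up to the unit of time.*

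*Proof sketch.* The full proofs are in Appendix B. Send a set $J$ of coordinates to infinity. At leading order the bounded inputs drop out of the stationarity equation, which leaves a linear relation among the $v_j^2$. For $j\in J$, the coefficients are squared partial derivatives of a large-deviation rate function. Along characteristics, the $j$-th derivative is multiplied by $e^{\lambda_jt}$, so the coefficients are linearly independent when the rates differ. Two comparison inequalities give the same conclusion when (R1) or (R3) fails. We then identify the mechanisms on the faces of $Q$, starting from its corners. ∎

**Remark 3.8 (Role of the assumptions).** In Example 1.1 the variance edge is not persistent, and $v$ changes with the rate $\tau$ while $p$ stays fixed. So the persistence condition in Theorem 3.6(c) cannot simply be dropped.

Nor can $v_j$ depend freely on $x_j$. Start from independent standard Ornstein–Uhlenbeck processes. For any $0\le\varphi\in C_c^\infty(\mathbb R^d)$, setting $v_1^2=1+\varphi$ and $M_1=(\partial_1\varphi-x_1\varphi)(X)$ leaves the density unchanged.

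## 4 Sharpness of the Resonance Threshold

**Theorem 4.1.** *Let $\delta_1,\delta_2\in(0,1)$ satisfy $\delta_1+\delta_2\ge1$. There is a three-variable model with unit rates and depths $(\delta_1,\delta_2,0)$ whose density is also that of a model with unit rates and a different variance graph. In both models, the mean inputs are smooth bounded functions of $X(t)$.*

*Proof.* Let $h$ be the convolution of $|\cdot|$ with an even mollifier supported in $[-1,1]$. Then $h\ge h(0)>0$, $h'(0)=0$, $|h'|\le1$, and $h(t)=|t|$ for $|t|\ge1$. Write $h_i=h(x_i)$ and $T=h_1+h_2$, and let $q\propto e^{-T^2/2}$ on $\mathbb R^2$. For $\theta\in(0,1)$, put $R=h_1'h_2'(h_2/T-\theta)$ and
$$\begin{aligned}
v_1^2&=1-\theta h_2'^2, & M_1&=x_1-h_1h_1'-h_1'h_2(1-h_2'^2)-\partial_2R,\\
v_2^2&=1-(1-\theta)h_1'^2, & M_2&=x_2-h_2h_2'-h_2'h_1(1-h_1'^2)+\partial_1R .
\end{aligned}$$
Both inputs are bounded. Since $\partial_iq=-Th_i'q$, substitution gives
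$$v_1^2\partial_1q+(x_1-M_1)q=\partial_2(Rq),\qquad v_2^2\partial_2q+(x_2-M_2)q=-\partial_1(Rq).$$
This flux is divergence-free, so $q$ solves the stationary Fokker–Planck equation for every $\theta$.

Add a third variable with $v_3=1$ and $M_3=0$. Let $\theta=\theta(x_3)$ be smooth and monotone, with limits in $(0,1)$. The density proportional to $q(x_1,x_2)e^{-x_3^2/2}$ solves the three-dimensional equation for every such $\theta$. It is invariant by (C3) of Appendix A.

The first two depths are $\sup\theta$ and $1-\inf\theta$. The variance edges $3\to1$ and $3\to2$ are present exactly when $\theta$ is not constant. Give the first model $\sup\theta=\delta_1$ and $\inf\theta=1-\delta_2$. Give the second a constant $\theta$ if the first one is nonconstant, and a nonconstant $\theta$ otherwise. ∎

The theorem shows that the threshold in (R3) cannot be raised in Theorem 3.5. It does not say that every resonant model is unidentifiable. Its models use self-regulation, so it also does not show that Theorem 3.7 needs the resonance condition.

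## 5 Related Work

### 5.1 Heteroscedastic Structural Models

The identifiability of static HNMs is studied in [17, 23], and heteroscedasticity is used against hidden confounding in [24]. The two-graph formulation is due to Chikahara [6]. These results concern static equations, and Example 1.1 shows why they do not transfer to steady states.

### 5.2 Causal Discovery from Steady States

Without structural restrictions, a snapshot does not determine the dynamics [22]. Lorch et al. [18] fit causal stationary diffusions with state-dependent noise and leave their identifiability open.

For linear drift and fixed noise, Dettling et al. [7] characterize identifiability of the drift given the graph, and Améndola et al. [1] characterize equivalent acyclic graphs. The closest nonparametric results are those of Schwank and Drton [20, 21], who study recovery of the drift when the graph is known. Other work uses marginals at several times [14, 25].

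Here the graphs are unknown, the state-dependent noise is itself a target, and only one distribution is observed.

### 5.3 Sources of the Proof Techniques

Identification from tails is an old idea in econometrics [5] and has been used for heavy-tailed causal models [13]. Our proofs adapt the following tools:

- Markovian projection [15];
- the Freidlin–Wentzell rate function [11];
- Evans's perturbed test functions [10];
- Ishii's convexity argument for comparison [16];
- the Barron–Jensen description of solutions by subgradients [3].

Treating each orthant separately follows the theory of stratified Hamilton–Jacobi equations [2].

## 6 Conclusion

For the saturating diffusions (2), one steady state determines the variance mechanisms, given the relative rates and no resonance. This holds whatever bounded process drives the means. For closed models observed without selection, the mean mechanisms are determined too.

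The argument uses the far tails, and we prove no finite-sample guarantee. Hidden causes of variance are not covered. Neither is noise that depends on a variable's own level, as in the simulator [8]. These extensions remain open.

## A Notation and Cited Results

Put $\Lambda=\operatorname{diag}(\lambda)$ and $a_j=\lambda_jv_j^2$. Let $\underline a_j$ and $\bar a_j$ be the minimum and maximum of $a_j$ on $Q$, so that $\underline a_j=(1-\delta_j)\bar a_j$. For an index set $J$, we regard $\mathbb R^J$ as a subspace of $\mathbb R^d$, and $\zeta_J$ is the projection of $\zeta$ onto it.

Let $L=\sum_k\big(a_k\partial_k^2+(b_k-\lambda_kx_k)\partial_k\big)$, with $b$ bounded and measurable. Consider a probability measure $P$ such that
$$\int Lf\,dP=0\qquad\text{for all }f\in C_c^\infty(\mathbb R^d). \tag{3}$$
We use four standard results.

**(C1) Regularity** [4, Chapter 1]. Because the $a_k$ are locally Lipschitz and bounded away from zero, $P$ has a continuous density in $W^{1,2}_{\rm loc}$.

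**(C2) Harnack inequality** [12, Theorem 8.20]. A nonnegative $W^{1,2}$ solution of $\operatorname{div}(A\nabla u+uB)=0$ in a ball of radius $4$ satisfies $\sup u\le C\inf u$ on the concentric unit ball. Here $C$ depends only on $d$, the ellipticity bounds of $A$, and $\sup|B|$.

**(C3) Echeverría's theorem** [9, Theorem 4.9.17]. If $b$ is also locally Lipschitz, then $P$ is invariant for the diffusion generated by $L$.

**(C4) Subgradients** [19, Chapter 8]. Let $f$ be continuous on an open set. Call $(\zeta,\xi)$ a *proximal pair* of $f$ if, for some $C$ and all $z$ near $\zeta$,
$$f(z)\ge f(\zeta)+\xi\cdot(z-\zeta)-C|z-\zeta|^2 .$$
The points $\zeta$ that occur in proximal pairs are dense. If the inequality holds with an error $o(|z-\zeta|)$ instead, then $(\zeta,\xi)$ is a limit of proximal pairs.

Each proximal pair has a *touching quadratic*. This is a quadratic polynomial $\Phi$ with $\Phi(\zeta)=f(\zeta)$, $\nabla\Phi(\zeta)=\xi$, and $(f-\Phi)(z)\ge|z-\zeta|^2$ on a closed ball around $\zeta$.

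## B Identifiability Proofs

Throughout, $\mathcal M$ and $\tilde{\mathcal M}$ are tail-equivalent. The argument has four parts:

1. We derive identities that both models satisfy at infinity (B.1).
2. We establish the equation and bounds satisfied by the rate function (B.2).
3. We show that its derivatives are linearly independent (B.3).
4. We deduce the theorems (B.4).

### B.1 Identities at Infinity

**Lemma B.1.** *The law of a model satisfies (3) for some bounded measurable $b$, with $b_j=\lambda_jm_j$ if the model is closed. It has a continuous density $p=e^{-w}>0$, and there are $c,C>0$ such that*
$$|w(x)-w(y)|\le C\big(1+(1+|x|+|y|)\,|x-y|\big),\qquad w(x)\ge c|x|^2-C. \tag{4}$$

*Proof.* Define $b$ by
$$b_j(x)P(dx)=\lambda_j\int_0^1\mathbb E[M_j(t);\,X(t)\in dx]\,dt .$$
It is bounded, and Itô's formula on $[0,1]$ gives (3).

Since $a_k$ does not depend on $x_k$, (C1) shows that $p$ is a weak solution of
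$$\sum_k\partial_k\big(a_k\partial_kp+(\lambda_kx_k-b_k)p\big)=0 .$$
Rescale a ball of radius $4/(1+|x|)$ around $x$ to radius $4$. The rescaled coefficients are bounded uniformly in $x$, so (C2) applies with a uniform constant. Chaining such balls along a segment gives $p>0$ and the first bound.

For small $c$, the function $V=e^{c|x|^2}$ satisfies $LV\le C-V$. Let $\psi$ be smooth, concave and eventually constant, with $\psi'=1$ on $[0,N]$. Applying (3) to $\psi(V)$ minus its eventual value gives $\int\psi'(V)V\,dP\le C$. Letting $N\to\infty$ gives $\int V\,dP\le C$.

By the Harnack inequality, $p(x)$ is at most $C(1+|x|)^d$ times the mass of the ball of radius $1/(1+|x|)$ around $x$. The second bound follows, with a smaller $c$. ∎

By (4) and the Arzelà–Ascoli argument, there is a sequence $s\to\infty$ along which $w(s\zeta)/s^2\to I(\zeta)$ locally uniformly. We fix this sequence. The *rate function* $I$ satisfies
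$$I(0)=0,\qquad I(\zeta)\ge c|\zeta|^2,\qquad |I(\zeta)-I(z)|\le C(|\zeta|+|z|)\,|\zeta-z|. \tag{5}$$
By tail equivalence, $\tilde w(s\zeta)/s^2$ has the same limit.

For $\sigma\in\{-1,0,1\}^d$ with support $J$, define an orthant of $\mathbb R^J$ and a face of $Q$:
$$O_\sigma=\{\zeta:\operatorname{sign}\zeta=\sigma\},\qquad F_\sigma=\{x\in Q:\ x_j=\sigma_j\infty\text{ for }j\in J\}.$$
Define also
$$g_\sigma(\xi)=\max_{x\in F_\sigma}\sum_ka_k(x)\xi_k^2,\qquad H(\zeta,\xi)=g_{\operatorname{sign}\zeta}(\xi)-\Lambda\zeta\cdot\xi .$$
The function $H$ is convex in $\xi$.

For $\sigma\ne0$, let $I_\sigma$ be the restriction of $I$ to $O_\sigma$, which is open in $\mathbb R^J$. Let $\Gamma_\sigma$ be the closure in $O_\sigma\times\mathbb R^J$ of the set of proximal pairs of $I_\sigma$. By (C4), $\Gamma_\sigma$ contains $(\zeta,\nabla I_\sigma(\zeta))$ at every point of differentiability.

**Lemma B.2.** *(a) Every proximal pair $(\zeta,\xi)$ of $I$ on $\mathbb R^d$ satisfies $H(\zeta,\xi)\ge0$.*

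*(b) Let $\sigma\neq0$, let $(\zeta,\xi)$ be a proximal pair of $I_\sigma$, and let $x\in F_\sigma$. There is $\eta\in\mathbb R^d$ with $\eta_J=\xi$ such that*
$$\sum_ka_k(x)\eta_k^2=\Lambda\zeta\cdot\xi,\qquad\sum_k\tilde a_k(x)\eta_k^2=\tilde\Lambda\zeta\cdot\xi. \tag{6}$$
*If $\beta$ is a saturating vector field with $\int(\beta\cdot\nabla f)\,p\,dx=0$ for all $f\in C_c^\infty$, we can also require $\beta(x)\cdot\eta=0$.*

*Proof.* We use test functions $\chi_se^{\Theta_s}$ supported in compact sets $D_s\subset\{|x|\le Cs\}$. The cutoffs $\chi_s$ will be bounded in $C^2$, and $|\nabla\Theta_s|+|\nabla^2\Theta_s|\le Cs$ on $D_s$.

Let $\mu_s$ be the probability measure on $D_s$ with density proportional to $e^{\Theta_s}p$. Expanding $L(\chi_se^{\Theta_s})$ in (3) gives
$$\int\chi_s\Big(\sum_ka_k(\partial_k\Theta_s)^2-\Lambda x\cdot\nabla\Theta_s\Big)\,d\mu_s=O(s). \tag{7}$$
The terms involving $b$ are part of the $O(s)$.

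We also use Laplace's principle. Suppose that $\phi_s\to\phi$ uniformly on a closed ball, where $\phi$ is continuous with a unique minimizer, and that $N_s\to\infty$. Then the density proportional to $e^{-N_s\phi_s}$ concentrates at that minimizer.

(a) Take a touching quadratic $\Phi$ on a ball $B$. Put $D_s=sB$, $\Theta_s=s^2\Phi(x/s)$ and $\chi_s=\chi(x/s)$, where $\chi=1$ near $\zeta$. Under $\mu_s$, we have $x/s\to\zeta$ in probability. Hence $\nabla\Theta_s/s\to\xi$, and $x$ approaches $F_{\operatorname{sign}\zeta}$ in $Q$. Dividing (7) by $s^2$ and using the continuity of $a$ on $Q$ gives the claim.

(b) Write points as $(x_J,y)$, omitting $y$ if $|J|=d$. Take a touching quadratic $\Phi$ of $I_\sigma$ on a ball $B\subset O_\sigma$, and set
$$Z_s(y)=\int_{sB}e^{s^2\Phi(x_J/s)}p(x_J,y)\,dx_J,\qquad S_s(y)=-\frac1s\log\frac{Z_s(y)}{Z_s(0)} .$$
By (4), $|S_s(y)-S_s(y')|\le C(s^{-1}+|y-y'|)$ for $|y|,|y'|\le s$. Along a subsequence, $S_s$ therefore converges locally uniformly to a globally Lipschitz function $S$. Since $\sup_{|x|\le Cs}|w-\tilde w|=o(s)$, the same construction with $\tilde p$ gives the same $S$.

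Let $(y^0,\eta^0)$ be a proximal pair of $S$, with touching quadratic $\phi$ on a ball $B'$. Put
$$D_s=sB\times B',\qquad \Theta_s=s^2\Phi(x_J/s)+s\phi(y),\qquad\chi_s=\chi(x_J/s,y),$$
where $\chi=1$ near $(\zeta,y^0)$.

The $y$-marginal of $\mu_s$ is proportional to $e^{-s(S_s-\phi)}$, so it concentrates at $y^0$. Moreover, $w(sz,y)/s^2\to I_\sigma(z)$ uniformly on $B\times B'$. So, conditionally on $y$, the variable $x_J/s$ concentrates at $\zeta$, uniformly in $y$. Thus, in probability,
$$x\to(\sigma_J\infty,\,y^0)\ \text{in }Q,\qquad x/s\to\zeta,\qquad\nabla\Theta_s/s\to\eta:=(\xi,\eta^0).$$
The same holds for $\tilde p$. Dividing (7) by $s^2$ for each model proves (6) at the point $(\sigma_J\infty,y^0)$. For $\beta$, the same test function gives $\int\chi_s\,\beta\cdot\nabla\Theta_s\,d\mu_s=O(1)$, and dividing by $s$ gives $\beta\cdot\eta=0$ at that point.

These points are dense in $F_\sigma$, and $|\eta^0|$ is at most the Lipschitz constant of $S$. Taking limits proves the claim for every $x\in F_\sigma$. ∎

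Dropping the terms with $k\notin J$ in (6) and maximizing over $x$ gives
$$H\le0\quad\text{on }\Gamma_\sigma. \tag{8}$$

### B.2 The Equation for the Rate Function

Call $\Psi$ a *subsolution* if $\Psi(0)=0$, it obeys a Lipschitz bound of the form in (5), and $H(\zeta,\nabla\Psi_\sigma(\zeta))\le0$ almost everywhere on each $O_\sigma$ with $\sigma\ne0$. Here $\Psi_\sigma$ is the restriction of $\Psi$ to $O_\sigma$.

Call $V$ a *supersolution* if it is continuous, $V\ge c|\zeta|^2$ for some $c>0$, and $H\ge0$ at all of its proximal pairs. By (5), (8) and Lemma B.2(a), $I$ is both a subsolution and a supersolution.

**Lemma B.3.** *Every subsolution $\Psi$ and supersolution $V$ satisfy $\Psi\le V$.*

*Proof.* Since $H(\zeta,0)=0$, the function $\min(\Psi,N)$ is a subsolution for every $N>0$. So we may assume that $\Psi$ is bounded above.

For $0<\varepsilon<1$, let $\pi(z)_k=\operatorname{sign}(z_k)(|z_k|-\varepsilon)_+$. For almost every $z$, the gradient $q$ of $\Psi\circ\pi$ at $z$ is the gradient of $\Psi$ along the orthant containing $\pi(z)$, or zero if $\pi(z)=0$. Hence $H(\pi(z),q)\le0$.

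If $|z-\zeta|<\varepsilon$, each nonzero coordinate of $\pi(z)$ has the same sign as that of $\zeta$. So $F_{\operatorname{sign}\zeta}\subset F_{\operatorname{sign}\pi(z)}$, and
$$H(\zeta,q)\le H(\pi(z),q)+\Lambda(\pi(z)-\zeta)\cdot q\le C\varepsilon(1+|\zeta|).$$
Let $\Psi_\varepsilon$ be the mollification of $\Psi\circ\pi$ at radius $\varepsilon$. By convexity, the same bound holds for $H(\zeta,\nabla\Psi_\varepsilon(\zeta))$.

Choose $\kappa\in(0,c)$ so small that $H(\zeta,2\kappa\zeta)\le-c_1|\zeta|^2$ for some $c_1>0$. For $t\in(0,1)$, the smooth function $U=(1-t)\Psi_\varepsilon+t\kappa|\zeta|^2$ satisfies
$$H(\zeta,\nabla U)\le C\varepsilon(1+|\zeta|)-tc_1|\zeta|^2 .$$
The function $V-U$ is coercive, so it has a minimizer $\zeta_\varepsilon$. There $H(\zeta_\varepsilon,\nabla U)\ge0$, which forces $\zeta_\varepsilon\to0$ as $\varepsilon\to0$. Therefore $V-U\ge-U(\zeta_\varepsilon)\to0$. Let $\varepsilon\to0$ and then $t\to0$. ∎

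**Lemma B.4.** *(a) For every index set $K$, $I(\zeta_K)\le I(\zeta)$.*

*(b) $I(\zeta)\ge\sum_k\lambda_k\zeta_k^2/(2\bar a_k)$.*

*(c) If a possibly empty set $A$ contains all variance parents of its members, then*
$$I(\zeta)\le I(\zeta_A)+\sum_{k\notin A}\frac{\lambda_k\zeta_k^2}{2\underline a_k}.$$

*(d) $H=0$ on $\Gamma_\sigma$.*

*Proof.* (a) For $q\in\mathbb R^K$, we have $H(\zeta,q)\le H(\zeta_K,q)$, because $F_{\operatorname{sign}\zeta}\subset F_{\operatorname{sign}\zeta_K}$. So $\zeta\mapsto I(\zeta_K)$ is a subsolution, and Lemma B.3 applies.

(b) The gradient $q$ of the right-hand side satisfies $\sum_k\bar a_kq_k^2=\Lambda\zeta\cdot q$. So the right-hand side is a subsolution.

(c) We show that the right-hand side is a supersolution. Let $(\zeta,\xi)$ be one of its proximal pairs. Then $\xi_k=\lambda_k\zeta_k/\underline a_k$ for $k\notin A$, and by (a), $(\zeta_A,\xi_A)$ is a proximal pair of $I$ on $\mathbb R^d$. Lemma B.2(a) gives $x\in F_{\operatorname{sign}\zeta_A}$ with
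$$\sum_{k\in A}a_k(x)\xi_k^2\ge\Lambda\zeta_A\cdot\xi_A .$$
These $a_k$ depend only on the coordinates in $A$, so we may choose $x\in F_{\operatorname{sign}\zeta}$. Adding the inequalities $a_k(x)\xi_k^2\ge\lambda_k\zeta_k\xi_k$ for $k\notin A$ gives $H(\zeta,\xi)\ge0$.

(d) By (a), every proximal pair of $I_\sigma$ is a proximal pair of $I$. Combine Lemma B.2(a) with (8), and take closures. ∎

### B.3 Linear Independence without Resonance

We first move subgradients backwards along characteristics.

**Lemma B.5.** *Let $(\zeta,\xi)$ be a proximal pair of $I_\sigma$. For all $r\le0$ close to zero, there is $z(r)\in\mathbb R^J$ with*
$$\big(e^{-\Lambda r}z(r),\ e^{\Lambda r}\xi\big)\in\Gamma_\sigma .$$
*If $|J|=d$, then $z_j(r)=\zeta_j-v_j(\sigma\infty)^2\,\xi_j\,(1-e^{2\lambda_jr})$.*

*Proof.* Put $U(r,z)=I_\sigma(e^{-\Lambda r}z)$ and $G_r(q)=\int_r^0g_\sigma(e^{\Lambda\rho}q)\,d\rho$. For $\gamma>0$, define
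$$\Phi^\gamma(r,z)=I(\zeta)+\min_{q\in\mathbb R^J}\big\{q\cdot(z-\zeta)+\gamma|q-\xi|^2+G_r(q)\big\}.$$
By strong convexity, the minimizer $q^\gamma$ is unique and continuous in $(r,z)$. Hence $\Phi^\gamma$ is $C^1$, with
$$\nabla_z\Phi^\gamma=q^\gamma,\qquad\partial_r\Phi^\gamma=-g_\sigma(e^{\Lambda r}q^\gamma).$$

At $r=0$, we have $\Phi^\gamma=I(\zeta)+\xi\cdot(z-\zeta)-|z-\zeta|^2/(4\gamma)$. Choose $\varepsilon>0$ and a ball $B\subset O_\sigma$ on which this is a touching quadratic for both $\gamma=\varepsilon$ and $\gamma=2\varepsilon$. For either value, let
$$\ell(r)=\min_{z\in B}\,(U-\Phi^\gamma)(r,z).$$
On a short interval $[-r_0,0]$, the function $\ell$ is Lipschitz and all minimizers are interior. Also $\ell(0)=0$.

Suppose that $\ell$ is differentiable at $r$. Let $z$ be a minimizer and let $q=q^\gamma(r,z)$. Then $\Phi^\gamma+\ell$ touches $U$ from below at $(r,z)$. Varying $z$ and using (C4) gives $(e^{-\Lambda r}z,e^{\Lambda r}q)\in\Gamma_\sigma$.

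The function $U$ is constant along the curve $\rho\mapsto(\rho,e^{\Lambda(\rho-r)}z)$. So the derivative of $\Phi^\gamma+\ell$ along this curve vanishes at $\rho=r$. With Lemma B.4(d), this gives
$$\ell'(r)=g_\sigma(e^{\Lambda r}q)-\Lambda z\cdot q=H(e^{-\Lambda r}z,e^{\Lambda r}q)=0 .$$
Thus $\ell\equiv0$ for both values of $\gamma$.

Now fix $r$, and let $z$ be a minimizer for $\gamma=\varepsilon$. At $(r,z)$,
$$U=\Phi^\varepsilon\le\Phi^{2\varepsilon}-\varepsilon|q^{2\varepsilon}-\xi|^2\le U-\varepsilon|q^{2\varepsilon}-\xi|^2 .$$
Hence $q^{2\varepsilon}=\xi$, and $\Phi^{2\varepsilon}(r,\cdot)$ touches $U(r,\cdot)$ from below at $z$. By (C4), this proves the first claim.

If $|J|=d$, then $F_\sigma$ is a single corner and
$$G_r(q)=\tfrac12\sum_jv_j(\sigma\infty)^2(1-e^{2\lambda_jr})\,q_j^2 .$$
The first-order condition $z-\zeta+\nabla G_r(\xi)=0$ gives the formula. ∎

**Lemma B.6.** *Let $\mathcal M$ have no resonant pair, and let $n\in\{1,2\}$ and $c\in\mathbb R^J$. If $\sum_{j\in J}c_j\xi_j^n=0$ for every proximal pair $(\zeta,\xi)$ of $I_\sigma$, then $c=0$.*

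*Proof.* Suppose that $c\ne0$, and let $S$ be its support. Any such relation extends to $\Gamma_\sigma$ by continuity.

**Step 1: Reduction to equal rates.** Lemma B.5 gives $\sum_jc_j\xi_j^ne^{n\lambda_jr}=0$ on an interval of $r$. Exponentials with distinct exponents are linearly independent, so the relation holds separately for each group of nodes with a common rate. We may therefore assume that all nodes of $S$ have the same rate.

**Step 2: Reduction to mutual ancestors.** Choose $j_0\in S$ such that every variance ancestor of $j_0$ in $S$ is also a descendant of $j_0$. Let $A$ consist of $j_0$ and its variance ancestors, and put $K=J\setminus A$. We claim that $c_A$ gives a relation for $I_{\sigma_A}$. There is nothing to prove if $K$ is empty.

Let $(\zeta,\xi)$ be a proximal pair of $I_{\sigma_A}$, with touching quadratic $\Phi$ on a ball $B$. For small $t>0$, minimize
$$I(z+y)-\Phi(z)+N|y-t\sigma_K|^2\qquad\text{over }z\in B,\ y\in\mathbb R^K .$$
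By Lemma B.4(c), the value at $(\zeta,t\sigma_K)$ is at most $C_0t^2$, with $C_0$ independent of $N$. By Lemma B.4(a), the objective is at least $|z-\zeta|^2+N|y-t\sigma_K|^2$.

Fix $N>C_0$. Then a minimizer has $|y-t\sigma_K|<t$ and $|z-\zeta|=O(t)$. So $z+y\in O_\sigma$, and
$$\big(z+y,\ \nabla\Phi(z)-2N(y-t\sigma_K)\big)$$
is a proximal pair of $I_\sigma$. Its second entry tends to $\xi$ as $t\to0$, which proves the claim.

Replace $(\sigma,c)$ by $(\sigma_A,c_A)$. Any two distinct nodes of $S$ now satisfy (R1) and (R2). It remains to find two that satisfy (R3). After reflecting coordinates, we may assume that $\sigma_j=1$ on $J$.

**Step 3: The case $n=2$.** Fix $j\in S$. Since $a_j$ does not depend on $x_j$, its maximum on $F_{e_j}$ is $\bar a_j$. Thus (8) gives $\frac{d}{dt}I(te_j)\le\lambda_jt/\bar a_j$ for almost every $t>0$. Together with Lemma B.4(b), this yields $I(te_j)=\lambda_jt^2/(2\bar a_j)$.

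For almost every $h\in O_\sigma$, the function $I_\sigma$ is differentiable at almost every point of the segment $h+[1,2]e_j$. As $h\to0$, its increment along the segment tends to $\int_1^2\lambda_jt/\bar a_j\,dt$. So the segment contains a point of differentiability $h+te_j$ at which $\partial_jI_\sigma\ge\lambda_jt/\bar a_j-o(1)$.

Passing to a subsequential limit and using (8), we obtain $t\in[1,2]$ and $\xi\in\mathbb R^J$ with
$$\sum_kc_k\xi_k^2=0,\qquad\xi_j\ge\frac{\lambda_jt}{\bar a_j}>0,\qquad\sum_k\underline a_k\xi_k^2\le\lambda_jt\,\xi_j\le\bar a_j\xi_j^2 .$$
Put $\rho_k=|c_k|/\underline a_k$. Then
$$\rho_j\underline a_j\xi_j^2\le\sum_{k\ne j}\rho_k\underline a_k\xi_k^2\le\Big(\max_{k\ne j}\rho_k\Big)(\bar a_j-\underline a_j)\,\xi_j^2 .$$
That is, $(1-\delta_j)\rho_j\le\delta_j\max_{k\ne j}\rho_k$ for every $j\in S$. In particular, $|S|\ge2$.

Multiply these inequalities for the two nodes $j,k$ with the largest values of $\rho$. We get $(1-\delta_j)(1-\delta_k)\le\delta_j\delta_k$, which is (R3).

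**Step 4: The case $n=1$.** Here $c\cdot\nabla I_\sigma=0$ almost everywhere. So $I$ is constant along every segment in the closure of $O_\sigma$ that is parallel to $c$.

Write $c=c^+-c^-$ for its positive and negative parts. Then $I$ has a constant value $I_0$ on the segment from $c^-$ to $c^+$. By (5), $I_0>0$ and both parts are nonzero. Let $j$ and $k$ maximize the depth on the supports of $c^+$ and $c^-$, respectively.

Lemma B.4(c) with $A=\emptyset$, followed by Lemma B.4(b), gives for $t\in[0,1]$
$$I_0=I\big(tc^++(1-t)c^-\big)\le\Big(\frac{t^2}{1-\delta_j}+\frac{(1-t)^2}{1-\delta_k}\Big)I_0 .$$
The minimum of the bracket is $1/(2-\delta_j-\delta_k)$, so (R3) holds again.

In both cases we have found a resonant pair, which is a contradiction. ∎

### B.4 Proofs of the Main Theorems

**Lemma B.7.** *Let $\mathcal M$ have no resonant pair, and let $n\in\{1,2\}$. Let each $\alpha_k$ be saturating and independent of $x_k$. Suppose that for every $\sigma\ne0$, every proximal pair $(\zeta,\xi)$ of $I_\sigma$ and every $x\in F_\sigma$, there is $\eta$ with $\eta_J=\xi$ and $\sum_k\alpha_k(x)\eta_k^n=0$. Then $\alpha\equiv0$.*

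*Proof.* We show that $\alpha$ vanishes on $F_\sigma$, by downward induction on $|J|$ from $d$ to $1$. Let $x\in F_\sigma$.

For $k\notin J$, moving $x_k$ to $+\infty$ does not change $\alpha_k(x)$. So $\alpha_k(x)=0$ by the induction hypothesis. When $|J|=d$, there is no such $k$.

It follows that $\sum_{j\in J}\alpha_j(x)\xi_j^n=0$ for every proximal pair of $I_\sigma$. Lemma B.6 gives $\alpha_j(x)=0$ for $j\in J$, which completes the induction.

In particular, $\alpha_j$ vanishes on the face $\{x_j=+\infty\}$. Since it does not depend on $x_j$, it vanishes everywhere. ∎

**Proof of Theorem 3.5.** Rescale time in $\tilde{\mathcal M}$ so that $\tilde\lambda=\lambda$. This changes neither $\tilde p$ nor $\tilde v$. Subtract the two identities in (6), and apply Lemma B.7 with $n=2$ and $\alpha=\tilde a-a$. ∎

**Proof of Theorem 3.6.** (a) Let $|J|=d$, and evaluate all variance functions at the corner $\sigma\infty$. By (6), $\sum_j\tilde a_j\xi_j^2=\tilde\Lambda\zeta\cdot\xi$ on $\Gamma_\sigma$. Inserting the pairs of Lemma B.5 gives
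$$\sum_j\tilde\lambda_j\Big[(\tilde v_j^2-v_j^2)\,\xi_j^2e^{2\lambda_jr}+v_j^2\xi_j^2-\zeta_j\xi_j\Big]=0 .$$
Differentiating at $r=0$ from the left shows that every proximal pair satisfies
$$\sum_j\lambda_j\tilde\lambda_j(\tilde v_j^2-v_j^2)\,\xi_j^2=0 .$$
Lemma B.6 gives the claim.

(b) Let $x^+$ and $x^-$ be two corners that witness the persistence of $k\to j$. They lie in a face $F_\sigma$ for which $\sigma$ vanishes only at $k$. The functions $a_k$ and $\tilde a_k$ are constant on this face. Write $\Delta f=f(x^+)-f(x^-)$.

Apply (6) at both corners, with vectors $\eta^+$ and $\eta^-$, and subtract. Every proximal pair of $I_\sigma$ then satisfies
$$\sum_{i\ne k}\frac{\Delta a_i}{a_k}\,\xi_i^2=(\eta_k^-)^2-(\eta_k^+)^2=\sum_{i\ne k}\frac{\Delta\tilde a_i}{\tilde a_k}\,\xi_i^2 .$$
By Lemma B.6, $\Delta a_j/a_k=\Delta\tilde a_j/\tilde a_k$. By (a), both sides contain the same nonzero factor $\Delta(v_j^2)/v_k^2$. Cancelling it gives $\lambda_j/\lambda_k=\tilde\lambda_j/\tilde\lambda_k$.

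(c) By (a), the two models have the same persistent edges, so $\tilde G^V=G^V$. Let $A$ be a connected component of this graph, ignoring directions. If $A=\{j\}$, then $v_j$ and $\tilde v_j$ are constants, and they agree by (a).

Otherwise, the coordinates in $A$ form a model on their own in both systems, because the other coordinates affect only their mean inputs. The first submodel has no resonant pair, and the rates of the two submodels are proportional by (b).

It remains to check that the submodels are tail-equivalent. By (4), both $w$ and $\tilde w$ lie between $c|x|^2-C$ and $C(1+|x|^2)$. So there is a constant $R$ such that, for every $x_A$, at least half of each marginal integral comes from the region $|x_{A^c}|\le R(1+|x_A|)$. On that region, $|w-\tilde w|=o(|x_A|)$ uniformly. Hence the marginal densities are tail-equivalent, and Theorem 3.5 gives $\tilde v_j=v_j$ for $j\in A$. ∎

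**Proof of Theorem 3.7.** Under either hypothesis the rates are proportional, using Theorem 3.6(b) in the second case. Rescale time so that they are equal. Theorem 3.5 gives $\tilde v=v$.

Subtracting (3) for the two models gives $\int(\beta\cdot\nabla f)\,p\,dx=0$, where $\beta_j=\lambda_j(\tilde m_j-m_j)$. Each $\beta_j$ is saturating and independent of $x_j$. Lemma B.2(b) and Lemma B.7 with $n=1$ give $\beta\equiv0$. ∎

## C Verification of Example 1.1

Let $\phi$ be the standard Gaussian density, and let $p=\phi(x_1)\phi(z)$ with $z=x_2-u(x_1)$. The two coordinates contribute the following terms to the Fokker–Planck equation:
$$\tau\big(\partial_1^2p+\partial_1(x_1p)\big)=\tau\phi(x_1)\big[u'^2\phi''(z)-(u''-x_1u')\,\phi'(z)\big],$$
$$v^2\partial_2^2p+\partial_2\big((x_2-m)p\big)=\phi(x_1)\big[(v^2-1)\,\phi''(z)-(m-u)\,\phi'(z)\big].$$
They cancel for the stated $m$ and $v$. By (C3), $p$ is invariant. ∎
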